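# How Much Can One Preference Save? A Sharp Factor-Four Limit for Budget-Constrained Learning with Human Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference-Calibrated Active Learning (PCAL; Dong et al., 2026) divides an annotation budget between ground-truth labels and cheaper preferences over AI outputs. We ask how large a saving any method of this kind can achieve. For log-concave errors, the answer is a factor of four: no procedure with budget $B$ has smaller local minimax risk than the best label-only design with budget $4B$. This holds for all AI models, all prices and all adaptive acquisition rules. For feedback with $K$ possible answers the factor is $K^2$. Both constants are optimal. The proof rests on a new sharp inequality. If $\xi$ has a density $f$ with $f^{-1/4}$ convex, then $\mathbb E[\mathrm{sd}(\xi\mid V)]\ge \mathrm{sd}(\xi)/K$ for every $K$-valued random variable $V$. The exponent $-1/4$ cannot be relaxed. For heavier tails, deciding on the label after seeing the preference can improve on PCAL by a factor arbitrarily close to the full price ratio.

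## 1 Introduction

Choosing the better of two AI outputs is often much cheaper than producing the correct output. Dong et al. (2026) turn this observation into a design problem. A preference costs $1$, a label together with its preference costs $\rho>1$, and the analyst estimates a functional of the data distribution under a budget. Their method, PCAL, is asymptotically optimal among designs that choose each unit's data type from its covariates and pseudo-outcomes.

That guarantee leaves several routes to improvement. The analyst could look at the preference before paying for the label, adapt across units, or use AI models whose comparison is more informative. The annotator could be offered further answers, such as the "cannot tell" and "both are bad" options that Dong et al. suggest. This leads to the following question:

> *Over all AI models, feedback formats and acquisition rules, how much of the labeling budget can cheap judgments save?*

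We show that, under a mild shape condition, the saving is limited by the number of possible answers alone, however expensive labels are. Our contributions are as follows.

- **A sharp inequality.** Let $\xi$ have standard deviation $\sigma$ and a density $f$ with $f^{-1/4}$ convex. Split the population into $K$ groups in any way, possibly at random, with probabilities $p_k$ and standard deviations $\sigma_k$. We prove that $\sum_k\sqrt{p_k\sigma_k}\ge\sqrt\sigma$, and hence $\sum_kp_k\sigma_k\ge\sigma/K$ (Theorem 4.1). This is the main technical result.
- **The exact shape condition.** A smooth positive density satisfies these inequalities on all subintervals if and only if $f^{-1/4}$ is convex (Proposition 4.1).
- **A limit for all procedures.** We identify the local minimax bound over all adaptive acquisition rules (Theorem 4.2). Under the shape condition, labels alone match it once the budget is multiplied by $\rho K^2/(\rho+K^2-1)$ (Theorem 4.3). For one preference this is $4\rho/(\rho+3)<4$.
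- **Matching examples.** With uniform errors, PCAL itself approaches the factor $K^2$. Without the shape condition, the largest possible improvement on PCAL is exactly $\rho$ (Section 5).

### 1.1 Related Work

Three lines of work are relevant. The first is inference with AI predictions under a budget. Zrnic and Candès (2024) choose which units to label, and their type of design is our baseline. Dong et al. (2026) add preferences, and Cowen-Breen et al. (2026) allocate a budget among several predictors. These works optimize a design for a given distribution. We bound the gain uniformly over distributions and feedback mechanisms.

The second is stratified and multi-phase sampling. Using a cheap measurement to direct an expensive one goes back to Neyman (1938), and the estimator in Section 3 is that of Robins et al. (1994). Theorem 4.2 follows the idea of Armstrong (2022) that sequential assignment cannot beat the optimized static efficiency bound. We claim no novelty for these ideas. Dalenius (1957) proposed that the variance under $K$ optimal strata falls roughly like $K^{-2}$. The rule is exact for the uniform distribution and is otherwise used as an approximation (Dalenius and Hodges, 1959; Cochran, 1977, Chapter 5A). Theorem 4.1 turns it into a lower bound with constant one for every $K$.

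The third concerns log-concave distributions and the larger convexity classes of Borell (1975). Melbourne et al. (2023) prove that a log-concave variable has differential entropy at least $\log(e\sigma)$. Conditioning on a $K$-valued variable lowers entropy by at most $\log K$, so the Gaussian maximum-entropy bound gives $\sum_kp_k\sigma_k\ge\sqrt{e/(2\pi)}\,\sigma/K$. This is the best earlier bound we know. It would give a limit of about $2.31K^2$, or $9.25$ for one preference. We obtain the optimal $K^2$ on a larger class. Two of our tools are standard in that literature: the quantile description in Lemma A.2 (see Bobkov, 2007) and the comparison by sign changes in Lemma A.4.

### 1.2 Notation

We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1_I$ for the indicator of $I$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Functions that agree almost everywhere are identified.

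### 1.3 Organization

Section 2 defines the model and the class of procedures. Section 3 describes the designs being compared. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplementary Appendix.

## 2 Problem Formulation

### 2.1 Data Setup

The units $(Z_i,Y_i,V_i)$, $i\in[n]$, are independent with common law $P$. The variable $Z$ contains the covariates $X$ and the AI-generated pseudo-outcomes, and is free. The true outcome is $Y$, and $V\in[K]$ is the annotator's feedback, where $K\ge2$.

In Dong et al. (2026), $K=2$ and $V$ is a function of the outcome and the two pseudo-outcomes, for example the index of the one closer to $Y$. We allow any joint law, so the feedback may also be noisy or biased.

The target is $\theta(P)\in\mathbb R^d$. Let $\mathcal N(\delta)$ be the set of laws $P'\ll P$ with $|dP'/dP-1|\le\delta$. If $V$ is a deterministic function of $(Z,Y)$, it remains the same function throughout $\mathcal N(\delta)$.

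**Assumption 2.1.** There is a mean-zero, square-integrable function $\psi_1(X,Y)$ such that $\theta(P')-\theta(P)=\mathbb E_{P'}[\psi_1]+o(\delta)$, uniformly over $P'\in\mathcal N(\delta)$, as $\delta\to0$.

Thus $\psi_1$ is the full-data efficient influence function. The assumption holds for means and least-squares coefficients under the usual moment conditions. We impose it throughout.

### 2.2 Adaptive Acquisition Framework

A *procedure* observes $Z_1,\dots,Z_n$ and then makes purchases one at a time. It may buy a feedback value $V_i$ at price $1$. Once it has $V_i$, it may buy $Y_i$ for a further $\rho-1$. Each decision may depend on all earlier observations and on external randomness. Finally, it reports an estimate $\hat\theta_n$.

A sequence of procedures *has budget $\tau>0$* if, for every $r$, its expected cost is at most $(\tau+o(1))n$ uniformly over $\mathcal N(r/\sqrt n)$. In particular, a pilot sample of size $o(n)$ is free. Its local risk is
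$$
\mathcal R=\sup_{r>0}\ \liminf_{n\to\infty}\ \sup_{P'\in\mathcal N(r/\sqrt n)} n\,\mathbb E_{P'}\|\hat\theta_n-\theta(P')\|^2 .
$$
We require neither unbiasedness nor regularity, and the procedure may be tuned to $P$.

## 3 Method

### 3.1 Efficient Influence Function

Let $\psi_2=\mathbb E[\psi_1\mid Z,V]$, $\psi_3=\mathbb E[\psi_1\mid Z]$ and $e_3=\mathbb E\|\psi_3\|^2$. Define the following functions of $Z$:
$$
\begin{aligned}
p_k&=\mathbb P(V=k\mid Z), & \sigma_k^2&=\mathbb E[\|\psi_1-\psi_2\|^2\mid Z,V=k],\\
b&=\mathbb E[\|\psi_2-\psi_3\|^2\mid Z], & \sigma^2&=\mathbb E[\|\psi_1-\psi_3\|^2\mid Z]=b+\sum_kp_k\sigma_k^2 .
\end{aligned}
$$

A *design* consists of functions $0\le\pi_k(z)\le\gamma(z)\le1$, $k\in[K]$. It is run independently on each unit in two steps.

1. Buy $V$ with probability $\gamma(Z)$, and let $R$ indicate this purchase.
2. If $R=1$, buy $Y$ with probability $\pi_V(Z)/\gamma(Z)$. Let $S$ indicate this purchase.

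The augmented inverse-probability-weighted estimator has influence function
$$
\psi_3+\frac{R}{\gamma}(\psi_2-\psi_3)+\frac{S}{\pi_V}(\psi_1-\psi_2). \tag{3.1}
$$
The three terms are orthogonal. Hence the trace of its covariance is $e_3+\mathbb E[\ell]$ and the expected cost per unit is $\mathbb E[c]$, where
$$
\ell=\frac b\gamma+\sum_k\frac{p_k\sigma_k^2}{\pi_k},\qquad c=\gamma+(\rho-1)\sum_kp_k\pi_k. \tag{3.2}
$$

### 3.2 Allocation Strategies

We take the infimum of $e_3+\mathbb E[\ell]$ subject to $\mathbb E[c]\le\tau$ over three classes of designs.

| Strategy | Restriction | Optimal value |
|---|---|---|
| Label-only | $\pi_1=\dots=\pi_K=\gamma$ | $\mathcal L_{\rm lab}(\tau)$ |
| PCAL | $\pi_1=\dots=\pi_K$ | $\mathcal L_{\rm PCAL}(\tau)$ |
| Sequential | none | $\mathcal L_{\rm seq}(\tau)$ |

Clearly $\mathcal L_{\rm seq}\le\mathcal L_{\rm PCAL}\le\mathcal L_{\rm lab}$.

*Remark 3.1.* With $\alpha_1=\pi_k$ and $\alpha_1+\alpha_2=\gamma$, the second row is the loss minimized by Dong et al. (2026) when the nuisance functions are correct, without their numerical lower bound on $\alpha_1$. The label-only strategy still uses the covariates and pseudo-outcomes, both to select units and to reduce variance. Comparing with it therefore isolates the value of the feedback.

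## 4 Theoretical Analysis

### 4.1 A Sharp Inequality for Conditional Standard Deviations

When labels are expensive, the best sequential design takes $\pi_k$ proportional to $\sigma_k$. Its performance is then governed by $\sum_kp_k\sigma_k$, so this is the quantity we bound.

**Definition 4.1.** Let $\mathcal C$ be the class of integrable functions $f$ on $\mathbb R$ that are positive on an open interval, vanish outside it, and have $f^{-1/4}$ convex on it.

The class contains every log-concave density. It also contains the Student densities with at least three degrees of freedom and the Pareto densities with tail index at least three. It is closed under restriction to subintervals. Integrability forces $f^{-1/4}$ to grow at least linearly at any infinite end, so second moments are finite.

**Theorem 4.1.** *Let $\xi$ have a density in $\mathcal C$, and let $V$ be any $[K]$-valued random variable on the same probability space. Then*
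$$
\sum_{k=1}^K\sqrt{\mathbb P(V=k)\,\mathrm{sd}(\xi\mid V=k)}\ \ge\ \sqrt{\mathrm{sd}(\xi)}. \tag{4.1}
$$
*Consequently,*
$$
\mathbb E[\mathrm{sd}(\xi\mid V)]\ \ge\ \frac{\mathrm{sd}(\xi)}{K}. \tag{4.2}
$$

*Remark 4.1.* The groups need not be intervals. This matters for three reasons: "both are bad" can join the two tails, annotators make errors, and a preference between vectors is a noisy signal about each coordinate.

*Remark 4.2.* The proof has two main steps. First, we show that trimming a given mass from a density in $\mathcal C$ removes the largest share of its variance when the density is proportional to $x^{-4}$ on a half-line. Second, we use the map $y\mapsto1/(x-y)$, which with a suitable weight preserves both $\mathcal C$ and the product of mass and standard deviation. This converts the trimming bound into a differential inequality for the two sides of (4.1).

The next result shows that neither the constant nor the hypothesis can be improved.

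**Proposition 4.1.** *Let $K\ge2$, and let $f$ be a density.*

*(i) Suppose $f\in\mathcal C$ and $f^{-1/4}$ is affine on the support. Then equality holds in (4.1) for every partition into intervals. It holds in (4.2) when the intervals have equal values of $\int\sqrt f$.*

*(ii) Suppose $f$ is positive and twice continuously differentiable near $x_0$, with $(f^{-1/4})''(x_0)<0$. Then the normalized restriction of $f$ to any sufficiently short interval around $x_0$ violates (4.2) for some partition into $K$ intervals.*

The partition in (i) is the cumulative $\sqrt f$ rule of Dalenius and Hodges (1959). Part (ii) applies to $f(x)\propto x^{-m}$ on $(1,\infty)$ for every $1<m<4$. So convexity of $f^{-1/m}$ is not sufficient for any $m<4$.

### 4.2 A Lower Bound for Adaptive Procedures

**Theorem 4.2.** *Every sequence of procedures with budget $\tau$ satisfies $\mathcal R\ge\mathcal L_{\rm seq}(\tau)$.*

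*Remark 4.3.* No shape condition is needed here, and the bound is tight. For any design with positive propensities, $\theta(P)$ plus the sample average of (3.1) has local risk $e_3+\mathbb E[\ell]$. This estimator uses the true nuisance functions. We do not study their estimation.

### 4.3 The Value of Feedback

**Assumption 4.1.** For almost every $z$, each coordinate of $\psi_1$, given $Z=z$, is either constant or has a density in $\mathcal C$.

For means and least-squares coefficients, $\psi_1$ is affine in $Y$ given $Z$. The assumption then holds whenever $Y$ given $Z$ is log-concave, in any dimension. It places no restriction on $V$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds, and let*
$$
G=G(\rho,K)=\frac{\rho K^2}{\rho+K^2-1}<K^2 .
$$
*Every sequence of procedures with budget $\tau$ satisfies*
$$
\mathcal R\ \ge\ \mathcal L_{\rm lab}(G\tau)
\qquad\text{and}\qquad
\mathcal R-e_3\ \ge\ \frac{\mathcal L_{\rm lab}(\tau)-e_3}{G}.
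$$

*Remark 4.4.* Take $K=2$. The first inequality says that preferences cannot reduce the required budget to a quarter. The second implies that they cannot halve the root mean squared error at a fixed budget. Since $\mathcal L_{\rm PCAL}\le\mathcal L_{\rm lab}$, PCAL is within a budget factor $4\rho/(\rho+3)$ of every adaptive procedure.

## 5 Examples

### 5.1 Linear Regression

In the simulation model of Dong et al. (2026), the regression error is Gaussian given the covariates and pseudo-outcomes. Assumption 4.1 therefore holds. The table gives $G(\rho,K)$, to two decimals, at several of the prices used in their experiments.

| Feedback | $\rho=5$ | $\rho=10$ | $\rho=20$ | $\rho=100$ | $\rho\to\infty$ |
|---|---|---|---|---|---|
| Preference ($K=2$) | 2.50 | 3.08 | 3.48 | 3.88 | 4 |
| With "cannot tell" ($K=3$) | 3.46 | 5.00 | 6.43 | 8.33 | 9 |
| Also "both are bad" ($K=4$) | 4.00 | 6.40 | 9.14 | 13.91 | 16 |

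In the remaining examples, $Z$ is constant, $\theta=\mathbb E[Y]$ and $\tau\le1$.

### 5.2 Uniform Errors

**Proposition 5.1.** *Let $Y$ be uniform on $[0,1]$, and let $V$ identify the nearest of the pseudo-outcomes $W_k=(k-\frac12)/K$, $k\in[K]$. Let $\rho\ge4/3$. If $\mathcal L_{\rm lab}(G'\tau)\le\mathcal L_{\rm PCAL}(\tau)$, then*
$$
G'\ \ge\ \frac{\rho K^2}{\big(\sqrt{\rho-1}+\sqrt{K^2-1}\big)^2}.
$$

The right side tends to $K^2$ as $\rho\to\infty$, and it is always at least $G(\rho,K)/2$. Thus $K^2$ is the smallest multiplier valid at all prices, and PCAL already approaches it.

### 5.3 Pareto Errors

Let $\mathbb P(Y>y)=y^{-a}$ for $y\ge1$, with $a>2$. Take pseudo-outcomes $t-1$ and $t+1$, where $t>1$, so that the preference reveals whether $Y>t$.

The case $a=3$, $t=2$ satisfies Assumption 4.1. Here $\sigma^2=3/4$, $\sum_kp_k\sigma_k=\sigma/2$ and $\sum_kp_k\sigma_k^2=3/7$. As $\rho\to\infty$, the sequential design gains the full factor $4$ over labels alone, while PCAL gains only $7/4$. For heavier tails the gap is much wider.

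**Proposition 5.2.** *For every $P$ and $\tau$, we have $\mathcal L_{\rm PCAL}(\tau)\le\rho\,\mathcal L_{\rm seq}(\tau)$. In the Pareto example,*
$$
\lim_{t\to\infty}\ \liminf_{a\downarrow2}\ \frac{\mathcal L_{\rm PCAL}(\tau)}{\mathcal L_{\rm seq}(\tau)}=\rho .
$$

*Remark 5.1.* In this limit the preference explains none of the variance, so the criterion in Corollary 4.6 of Dong et al. (2026) does not recommend buying it. Its value lies in showing which units need a label. This is consistent with their optimality theorem, whose propensity scores cannot depend on $V$.

## 6 Conclusion and Discussion

For log-concave errors, one judgment with $K$ possible answers saves at most a factor $K^2$ in budget, and this constant is optimal. Better AI models may lower the conditional variance $\sigma^2$, which also helps the label-only baseline. They cannot push the additional gain from a preference beyond four. Larger gains require more answers per unit or errors outside the class $\mathcal C$.

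The result has two limits of scope. First, the risk is nonparametric, as in Dong et al. (2026). The shape condition describes the true distribution, and the procedure must also perform well under nearby alternatives. A known parametric error law, or a known noise mechanism for the annotator, could permit larger gains. Second, Assumption 4.1 excludes discrete influence functions. Some such exclusion is necessary, since one preference can reveal a binary outcome completely.

We have not determined the exact multiplier at finite $\rho$, or the exact worst-case ratio between PCAL and the sequential design within $\mathcal C$.

---

# Supplementary Appendix

Section A collects auxiliary lemmas. Section B proves the results of Section 4, and Section C proves those of Section 5.

## A Auxiliary Lemmas

**Lemma A.1** (van Trees inequality; Gill and Levit, 1995). *Let a model be indexed by $t$ in a closed ball of $\mathbb R^d$. Suppose its densities with respect to a fixed probability measure are continuously differentiable in $t$, bounded away from zero, and have bounded gradients. Let $\mathcal I(t)$ be its Fisher information. Let the prior have a continuously differentiable density that vanishes on the boundary, with finite Fisher information $\mathcal I_0$. Then, for every statistic $T$ and every $d\times d$ matrix $D$,*
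$$
\mathbb E\|T-Dt\|^2\ge\frac{(\operatorname{Tr}D)^2}{\mathbb E\operatorname{Tr}\mathcal I(t)+\operatorname{Tr}\mathcal I_0}.
$$

For a function $g\ge0$ with finite moments $m_j=\int x^jg(x)\,dx$, $j=0,1,2$, define
$$
N(g)=\Big(\frac12\iint(x-y)^2g(x)g(y)\,dx\,dy\Big)^{1/4}=(m_0m_2-m_1^2)^{1/4}.
$$
Thus $N(g)^2$ is the mass of $g$ times the standard deviation of the density $g/m_0$. The ratio $N(g_1)/N(g_2)$ is unchanged by a common affine change of variable or a common positive factor.

**Lemma A.2** (Quantile form). *Let $f\in\mathcal C$ be a probability density with quantile function $Q$, and let $q=Q'$. Then $p^{4/3}q(p)$ is nondecreasing and $(1-p)^{4/3}q(p)$ is nonincreasing on $(0,1)$. Moreover, for some $p_0\in[0,1]$, $q$ is nonincreasing to the left of $p_0$ and nondecreasing to its right.*

*Proof.* Let $h=f^{-1/4}$, so that $q=h(Q)^4$. The function $\varphi=q^{-3/4}=h(Q)^{-3}$ is locally Lipschitz. Its derivative is $-3h'(Q)$ almost everywhere, which is nonincreasing. So $\varphi$ is positive and concave. Hence $\varphi(p)/p$ is nonincreasing, $\varphi(p)/(1-p)$ is nondecreasing, and $\varphi$ is unimodal. ∎

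**Lemma A.3** (Two-sided Pareto densities). *For $\eta>0$, let $f_\eta(x)=(1+x)^{-4}$ for $x\ge0$ and $f_\eta(x)=(1+|x|/\eta)^{-4}$ for $x<0$. Let $I$ be a compact interval containing $0$ whose complement carries a fraction $\omega^3<1$ of the mass. Then $N(f_\eta\mathbf 1_I)\ge(1-\omega)N(f_\eta)$.*

*Proof.* Write $I=[-\eta(1/u-1),\,1/v-1]$ with $u,v\in(0,1]$. Reflection and rescaling exchange $u$ and $v$ and replace $\eta$ by $1/\eta$, so we may assume $u\le v$. Then
$$
\omega^3=\frac{v^3+\eta u^3}{1+\eta},\qquad u\le\omega\le v,\qquad v^3-\omega^3=\eta(\omega^3-u^3).
$$

In this proof a bar denotes the complement to one, as in $\bar v=1-v$. For $j=0,1,2$, the integral $\int_0^{1/v-1}x^j(1+x)^{-4}dx$ equals $(1-v^3)/3$, $\bar v^2(1+2v)/6$ and $\bar v^3/3$, respectively. The absolute moments on the left have the same form in $u$, with factors $\eta^{j+1}$. Therefore
$$
\begin{aligned}
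36N(f_\eta\mathbf 1_I)^4={}&3\bar v^4+4\eta\bar v^3(1-u^3)+2\eta^2\bar u^2\bar v^2(1+2u)(1+2v)\\
&+4\eta^3\bar u^3(1-v^3)+3\eta^4\bar u^4 .
\end{aligned}\tag{A.1}
$$
Letting $u,v\to0$ gives
$$
36N(f_\eta)^4=3+4\eta+2\eta^2+4\eta^3+3\eta^4. \tag{A.2}
$$

Put $\zeta=\eta(\omega^3-u^3)/(3\omega^2\bar\omega)\ge0$. We claim that
$$
\bar v\ge\bar\omega\bar\zeta,\qquad
\eta\bar u\ge\bar\omega(\eta+\zeta),\qquad
\eta(1-u^3)\ge\bar\omega(\eta+3\zeta),\qquad
v\ge\frac{3\zeta}{\eta+3\zeta}. \tag{A.3}
$$
The first follows from $v-\omega\le(v^3-\omega^3)/(3\omega^2)$. The second follows from $\omega-u\ge(\omega^3-u^3)/(3\omega^2)$. The third reduces to $u^3\le u^3/\omega^2$. The fourth follows from $3\zeta\bar\omega\le\eta\omega$ and $v\ge\omega$.

If $\zeta>1$, the last term of (A.1) is at least $3\bar\omega^4(1+\eta)^4$. This exceeds $\bar\omega^4$ times (A.2), and we are done.

Suppose $\zeta\le1$. Use (A.3), the bound $\bar u(1+2u)\ge1-u^3$, and $v\ge\zeta/(\eta+\zeta)$ to obtain
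$$
\begin{aligned}
\eta^2\bar u^2(1+2u)(1+2v)&\ge\bar\omega^2(\eta+\zeta)(\eta+9\zeta),\\
\eta^3\bar u^3(1+v+v^2)&\ge\bar\omega^3(\eta+\zeta)(\eta^2+3\eta\zeta+3\zeta^2).
\end{aligned}
$$
So (A.1), divided by $\bar\omega^4$, is at least
$$
3\bar\zeta^4+4\bar\zeta^3(\eta+3\zeta)+2\bar\zeta^2(\eta+\zeta)(\eta+9\zeta)+4\bar\zeta(\eta+\zeta)(\eta^2+3\eta\zeta+3\zeta^2)+3(\eta+\zeta)^4 .
$$
Collecting powers of $\eta$, this equals
$$
\begin{aligned}
&3(\bar\zeta+\zeta)^4+(4\bar\zeta^3+20\bar\zeta^2\zeta+24\bar\zeta\zeta^2+12\zeta^3)\,\eta\\
&\qquad+(2\bar\zeta^2+16\bar\zeta\zeta+18\zeta^2)\,\eta^2+(4\bar\zeta+12\zeta)\,\eta^3+3\eta^4 .
\end{aligned}
$$
Since $\bar\zeta+\zeta=1$, the coefficients are at least $3,4,2,4,3$. Comparison with (A.2) completes the proof. ∎

**Lemma A.4** (Trimming). *Let $f\in\mathcal C$, and let $I$ be an interval whose complement carries a fraction $\omega^3$ of the mass of $f$. Then $N(f\mathbf 1_I)\ge(1-\omega)N(f)$.*

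*Proof.* Normalize $f$, and take $Q,q$ as in Lemma A.2. By continuity we may assume $I=[Q(s),Q(t)]$ with $0<s<t<1$. For a function $H$ on $(0,1)$, put
$$
\mathrm{ss}(H)=\min_m\int_s^t(H-m)^2,\qquad \mathrm{Var}(H)=\min_m\int_0^1(H-m)^2 .
$$
Then $N(f\mathbf 1_I)^4/N(f)^4=(t-s)\,\mathrm{ss}(Q)/\mathrm{Var}(Q)$. We construct a two-sided Pareto law for which this ratio is no larger.

**Step 1: Choice of the comparison law.** For $r\in[s,t]$, let
$$
q_r(p)=\max\Big\{\frac rp,\ \frac{1-r}{1-p}\Big\}^{4/3}.
$$
Up to a constant, this is the derivative of the quantile function of the normalized $f_\eta$ with $\eta=r/(1-r)$. The mode of that law is its $r$-quantile.

On $[s,t]$, Lemma A.2 shows that $q/q_s$ is nonincreasing and $q/q_t$ is nondecreasing. Hence the barycenter $\int_s^tp\,q\big/\int_s^tq$ lies between the corresponding barycenters of $q_t$ and $q_s$. By the intermediate value theorem, there are $r\in[s,t]$ and a positive multiple $\tilde q$ of $q_r$ such that
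$$
\int_s^t(\tilde q-q)\,dp=\int_s^tp\,(\tilde q-q)\,dp=0. \tag{A.4}
$$

**Step 2: Sign changes.** By Lemma A.2, $\tilde q/q$ is nonincreasing on $(0,r]$ and nondecreasing on $[r,1)$. So $\{\tilde q<q\}$ is an interval, possibly empty.

Suppose it contains $t$. Then, for some $p_1\in[s,t)$, the function $(\tilde q-q)(p-p_1)$ is nonpositive on $[s,t]$ and negative near $t$. This contradicts (A.4). In the same way it cannot contain $s$. By monotonicity of the ratio, $\tilde q\ge q$ outside $[s,t]$.

Let $\tilde Q$ be the antiderivative of $\tilde q$ with $\tilde Q(s)=Q(s)$. By (A.4), $\tilde Q-Q$ also vanishes at $t$ and has integral zero on $[s,t]$. Its derivative is successively nonnegative, negative and nonnegative. So, for some $p_*\in[s,t]$, we have $\tilde Q\ge Q$ on $[s,p_*]$ and $\tilde Q\le Q$ on $[p_*,t]$. Since $Q+\tilde Q$ is increasing,
$$
\Delta:=\mathrm{ss}(Q)-\mathrm{ss}(\tilde Q)=\int_s^t(Q-\tilde Q)\big[Q+\tilde Q-(Q+\tilde Q)(p_*)\big]\ge0 .
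$$

**Step 3: Comparison of the ratios.** Let $Q^\circ$ equal $Q$ on $[s,t]$ and $\tilde Q$ elsewhere. It is continuous and its derivative is at least $q$, so $\mathrm{Var}(Q^\circ)\ge\mathrm{Var}(Q)$. It has the same mean as $\tilde Q$, so $\mathrm{Var}(\tilde Q)=\mathrm{Var}(Q^\circ)-\Delta$. Also $\mathrm{ss}(Q)=\mathrm{ss}(Q^\circ)\le\mathrm{Var}(Q^\circ)$. Therefore
$$
\frac{\mathrm{ss}(\tilde Q)}{\mathrm{Var}(\tilde Q)}
=\frac{\mathrm{ss}(Q)-\Delta}{\mathrm{Var}(Q^\circ)-\Delta}
\le\frac{\mathrm{ss}(Q)}{\mathrm{Var}(Q^\circ)}
\le\frac{\mathrm{ss}(Q)}{\mathrm{Var}(Q)} .
$$
The interval $[\tilde Q(s),\tilde Q(t)]$ contains the mode of the comparison law and has mass $t-s=1-\omega^3$. By Lemma A.3, $(t-s)$ times the left side is at least $(1-\omega)^4$. ∎

**Lemma A.5** (Compression). *Let $f\in\mathcal C$, and let $f_1,\dots,f_m\ge0$ satisfy $\sum_jf_j\le f$ and $\sum_j\int f_j>0$. Then there are an interval $I$ and functions $g_j\ge0$ such that*
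$$
\sum_jg_j=f\mathbf 1_I,\qquad\int g_j=\int f_j,\qquad N(g_j)\le N(f_j).
$$

*Proof.* Normalize $f$, and take $Q,q,p_0$ as in Lemma A.2. Put $a_j=(f_j/f)\circ Q$ and $a=\sum_ja_j\in[0,1]$. Define
$$
T(p)=p_0+\int_{p_0}^pa(r)\,dr .
$$
This map is nondecreasing, and it sends the measure $a(p)\,dp$ to Lebesgue measure on $[T(0),T(1)]$. In particular, $T\in(0,1)$ outside a null set of $a(p)\,dp$.

Let $I$ be the image of $(T(0),T(1))$ under $Q$. Then $Q\circ T$ sends $a(p)\,dp$ to $f\mathbf 1_I\,dx$. So it sends each $a_j(p)\,dp$ to a measure with a density $g_j$, and these densities have the first two properties.

The point $T(r)$ lies between $p_0$ and $r$, so $q(T(r))\le q(r)$. For $p<p'$ with $T(p),T(p')\in(0,1)$, it follows that
$$
0\le Q(T(p'))-Q(T(p))=\int_p^{p'}q(T(r))\,a(r)\,dr\le Q(p')-Q(p).
$$
Squaring and integrating against $a_j(p)a_j(p')$ gives $N(g_j)^4\le N(f_j)^4$. ∎

**Lemma A.6** (Inversion). *For $x\in\mathbb R$, define $g^x(y)=y^{-4}g(x-1/y)$ for $y>0$, and $g^x(y)=0$ otherwise. Then*
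$$
\int g^x=\int_{-\infty}^x(x-r)^2g(r)\,dr,\qquad N(g^x)=N\big(g\mathbf 1_{(-\infty,x)}\big).
$$
*If $f\in\mathcal C$ has positive mass to the left of $x$, then $f^x\in\mathcal C$.*

*Proof.* The substitution $r=x-1/y$ gives
$$
\int y^jg^x(y)\,dy=\int_{-\infty}^x(x-r)^{2-j}g(r)\,dr,\qquad j=0,1,2.
$$
So the zeroth and second moments are exchanged, and $m_0m_2-m_1^2$ is preserved. If $h=f^{-1/4}$, then $(f^x)^{-1/4}(y)=y\,h\big((xy-1)/y\big)$. This is the perspective of a convex function evaluated along a line, so it is convex. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

Let $f$ be the density of $\xi$, and let $f_k(x)=f(x)\,\mathbb P(V=k\mid\xi=x)$. Then (4.1) is a case of the statement
$$
N(f)\le\sum_{k=1}^KN(f_k)\qquad\text{whenever }f\in\mathcal C,\ f_k\ge0,\ \sum_kf_k=f. \tag{B.1}
$$
We prove (B.1) by induction on $K$. The case $K=1$ is trivial. Assume it holds for $K-1$.

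**Step 1: Leaving out one group.** For every decomposition as in (B.1) and every $k$, we claim that
$$
\sum_{j\ne k}N(f_j)\ge N(f)\Big[1-\Big(\frac{\int f_k}{\int f}\Big)^{1/3}\Big]. \tag{B.2}
$$
This is trivial if $f_k=f$. Otherwise, apply Lemma A.5 to $(f_j)_{j\ne k}$. It gives an interval $I$ whose complement has mass $\int f_k$, and a decomposition of $f\mathbf 1_I\in\mathcal C$ into $K-1$ functions $g_j$. By the induction hypothesis,
$$
\sum_{j\ne k}N(f_j)\ge\sum_{j\ne k}N(g_j)\ge N(f\mathbf 1_I).
$$
Lemma A.4 now gives (B.2).

**Step 2: Inversion.** Define
$$
M_k(x)=N\big(f_k\mathbf 1_{(-\infty,x)}\big),\qquad A_k(x)=\int_{-\infty}^x(x-r)^2f_k(r)\,dr,
$$
and define $M,A$ in the same way from $f$. By the definition of $N$,
$$
M_k(x)^4=\int_{-\infty}^xf_kA_k,\qquad M(x)^4=\int_{-\infty}^xfA. \tag{B.3}
$$
Whenever $M(x)>0$, we may apply (B.2) to $f^x=\sum_kf_k^x$. By Lemma A.6,
$$
\sum_{j\ne k}M_j(x)\ge M(x)\Big[1-\Big(\frac{A_k(x)}{A(x)}\Big)^{1/3}\Big]\qquad\text{for all }k. \tag{B.4}
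$$

**Step 3: A differential inequality.** The function $\Delta=M-\sum_kM_k$ is continuous and tends to $0$ at $-\infty$. At any point where $\Delta>0$, (B.4) gives, for every $k$,
$$
M_k<M-\sum_{j\ne k}M_j\le M\,(A_k/A)^{1/3}.
$$
In particular $A_k>0$, so $f_k$ has positive mass to the left of that point, and $M_k>0$. Moreover, $A_k/M_k^3>A/M^3$.

By (B.3), $\Delta$ is therefore locally absolutely continuous on the open set $\{\Delta>0\}$. Almost everywhere on that set,
$$
\Delta'=\frac14\sum_kf_k\Big(\frac A{M^3}-\frac{A_k}{M_k^3}\Big)\le0 .
$$
Thus $\Delta$ is nonincreasing on each component of $\{\Delta>0\}$, and it tends to $0$ at the left end of that component. So the set is empty. Letting $x\to\infty$ proves (B.1).

Finally, the Cauchy–Schwarz inequality gives $N(f)^2\le K\sum_kN(f_k)^2$, which is (4.2). ∎

### B.2 Proof of Proposition 4.1

Let $h=f^{-1/4}$, and use a coordinate $u=u(x)$ with $du=h^{-2}dx=\sqrt f\,dx$. Writing $u'=u(y)$, we have
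$$
(x-y)^2f(x)f(y)\,dx\,dy=\Big(\frac{y-x}{h(x)h(y)}\Big)^2du\,du'. \tag{B.5}
$$

(i) If $h$ is affine, direct integration gives $u'-u=(y-x)/(h(x)h(y))$. Hence $N(f\mathbf 1_I)^4=l^4/12$ for every interval $I$, where $l=\int_I\sqrt f$. Both claims follow.

(ii) All error terms below are uniform as the interval shrinks to $x_0$. At a point $r\in[x,y]$, the function $h$ differs from its affine interpolant by $-\frac12(h''(x_0)+o(1))(r-x)(y-r)$. Integrating $h^{-2}$ gives
$$
u'-u=\frac{y-x}{h(x)h(y)}\Big[1+\Big(\frac{h''(x_0)}{6h(x_0)}+o(1)\Big)(y-x)^2\Big].
$$
Put $\kappa=-h(x_0)^3h''(x_0)>0$. Since $y-x=(h(x_0)^2+o(1))(u'-u)$, the kernel on the right of (B.5) equals
$$
(u-u')^2\Big[1+\frac{\kappa+o(1)}3(u-u')^2\Big].
$$
Integrating over an interval $I$ of $u$-length $l$ and taking a square root gives
$$
N(f\mathbf 1_I)^2=\frac{l^2}{\sqrt{12}}\Big[1+\frac{\kappa l^2}{15}+o(l^2)\Big].
$$
Split $I$ into intervals $I_1,\dots,I_K$ of $u$-length $l/K$. Then
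$$
\frac{K\sum_kN(f\mathbf 1_{I_k})^2}{N(f\mathbf 1_I)^2}=1-\frac{\kappa l^2}{15}\Big(1-\frac1{K^2}\Big)+o(l^2).
$$
This is less than $1$ for small $l$, so (4.2) fails. ∎

### B.3 Proof of Theorem 4.2

**Step 1: A least favorable direction.** Fix $\lambda>0$. For each $z$, choose $(\gamma,\pi)$ measurably to minimize $\ell+\lambda c$ over the compact polytope $0\le\pi_k\le\gamma\le1$. The minimum is at most $\sigma^2+\lambda\rho$. In particular, every denominator in (3.2) with a nonzero numerator is positive.

For any other design $(\gamma',\pi')$, with cost function $c'$, the first-order optimality condition reads
$$
\gamma'\frac b{\gamma^2}+\sum_kp_k\pi_k'\frac{\sigma_k^2}{\pi_k^2}\le\ell+\lambda(c'-c). \tag{B.6}
$$
Put $L=e_3+\mathbb E[\ell]$, and define
$$
s_1=\frac{\psi_1-\psi_2}{\pi_V},\qquad s_2=\frac{\psi_2-\psi_3}\gamma,\qquad s_3=\psi_3 .
$$
Taking $\gamma'=\pi_k'=1$ in (B.6) shows that these functions are square-integrable. They satisfy $\mathbb E[s_1\mid Z,V]=0$, $\mathbb E[s_2\mid Z]=0$ and $\mathbb E[s_3]=0$. The matrix $D=\mathbb E[\psi_1(s_1+s_2+s_3)^\top]$ has trace $L$.

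Fix $\varepsilon>0$. By truncating and recentering, replace the $s_j$ with bounded functions of the same variables that satisfy the same centering conditions, and redefine $D$ accordingly. If they are close enough in $L^2$, then $\operatorname{Tr}D\ge L-\varepsilon$. By (B.6), we may also arrange that every design $(\gamma',\pi')$ satisfies
$$
\mathbb E\big[\|s_3\|^2+\gamma'\|s_2\|^2+\pi'_V\|s_1\|^2\big]\le L+\lambda\,\mathbb E[c'-c]+\varepsilon. \tag{B.7}
$$

**Step 2: The information a procedure can collect.** For $t\in\mathbb R^d$ with $\|t\|\le r/\sqrt n$ and $n$ large, let $dP_t=\prod_{j=1}^3(1+t^\top s_j)\,dP$. These laws lie in $\mathcal N(Cr/\sqrt n)$ for a constant $C$. By Assumption 2.1,
$$
\theta(P_t)=\theta(P)+Dt+o(n^{-1/2})\quad\text{uniformly in }t. \tag{B.8}
$$

Let $R_i$ and $S_i$ indicate that $V_i$ and $Y_i$ are ever bought, and let $s_{ji}$ be $s_j$ evaluated at unit $i$. The decision rules do not depend on $t$. So the likelihood ratio of the procedure's observations is
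$$
\prod_i(1+t^\top s_{3i})(1+t^\top s_{2i})^{R_i}(1+t^\top s_{1i})^{S_i}.
$$
In order of observation, the terms of the score are martingale differences. Hence the Fisher information satisfies
$$
\operatorname{Tr}\mathcal I_n(t)\le(1+o(1))\sum_i\mathbb E_{P_t}\big[\|s_{3i}\|^2+R_i\|s_{2i}\|^2+S_i\|s_{1i}\|^2\big].
$$

The indicator $R_i$ is a function of $Z_i$, the other units and the external randomness. The indicator $S_i\le R_i$ is a function of these and $V_i$. Averaging both over the other units and the external randomness therefore yields a design, whose cost under $P_t$ is the expected amount spent on unit $i$.

Apply (B.7) to each of these designs. Using $dP_t/dP=1+o(1)$ and the budget constraint, we obtain, uniformly in $t$,
$$
n^{-1}\operatorname{Tr}\mathcal I_n(t)\le L+\lambda(\tau-\mathbb E[c])+\varepsilon+o(1). \tag{B.9}
$$

**Step 3: Conclusion.** Rescale a fixed smooth prior to the ball of radius $r/\sqrt n$, so that $\operatorname{Tr}\mathcal I_0=C_dn/r^2$. Apply Lemma A.1 to $T=\hat\theta_n-\theta(P)$, and use $x^2/y\ge2x-y$ for $y>0$. With (B.8) and (B.9), this gives
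$$
\mathcal R\ge2(L-\varepsilon)-\big[L+\lambda(\tau-\mathbb E[c])+\varepsilon+C_d/r^2\big].
$$
Letting $r\to\infty$ and $\varepsilon\to0$ yields $\mathcal R\ge L+\lambda(\mathbb E[c]-\tau)$.

The function $\mathcal L_{\rm seq}$ is convex and nonincreasing on $[0,\infty)$, and finite on $(0,\infty)$. So it has a supporting line at $\tau$, with some slope $-\lambda_0\le0$. Thus
$$
L\ge\mathcal L_{\rm seq}(\mathbb E[c])\ge\mathcal L_{\rm seq}(\tau)-\lambda_0(\mathbb E[c]-\tau).
$$
For every $\lambda>\lambda_0$, it follows that $\mathcal R\ge\mathcal L_{\rm seq}(\tau)-(\lambda-\lambda_0)\tau$. Let $\lambda\downarrow\lambda_0$. ∎

### B.4 Proof of Theorem 4.3

Fix $z$. Let $\sigma^{(j)}$ and $\sigma_k^{(j)}$ be the standard deviations of the $j$th coordinate of $\psi_1$, given $Z=z$ and given $(Z,V)=(z,k)$, respectively. Minkowski's inequality and (4.2) give
$$
\sum_kp_k\sigma_k\ge\Big[\sum_j\Big(\sum_kp_k\sigma_k^{(j)}\Big)^2\Big]^{1/2}\ge\frac1K\Big[\sum_j(\sigma^{(j)})^2\Big]^{1/2}=\frac\sigma K. \tag{B.10}
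$$

Take any design with $\mathbb E[c]\le\tau$ and $\mathbb E[\ell]<\infty$, and put $\alpha=\sigma^2/\ell$. Since $\pi_k\le\gamma$, we have $\ell\ge\sigma^2/\gamma$, so $\alpha\le\gamma\le1$. By the Cauchy–Schwarz inequality and (B.10),
$$
\ell\sum_kp_k\pi_k\ge\Big(\sum_kp_k\sigma_k\Big)^2\ge\frac{\sigma^2}{K^2},
$$
so $\sum_kp_k\pi_k\ge\alpha/K^2$. Therefore
$$
c\ge\alpha\Big(1+\frac{\rho-1}{K^2}\Big)=\frac{\rho\alpha}G .
$$

The label-only design with probability $\alpha$ thus costs at most $G\tau$ and has loss $e_3+\mathbb E[\ell]$. The label-only design with probability $\alpha/G$ costs at most $\tau$ and has loss $e_3+G\,\mathbb E[\ell]$. Take the infimum over the original design and apply Theorem 4.2. ∎

## C Proofs for the Examples

### C.1 Proof of Proposition 5.1

Here $e_3=0$, $\sigma_k=\sigma/K$ and $b=\sigma^2(1-K^{-2})$. Choose a common value $\pi_k=\pi$ such that
$$
\frac\pi\gamma=\frac1{\sqrt{(\rho-1)(K^2-1)}},\qquad\gamma+(\rho-1)\pi=\tau .
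$$
This is a valid design because $\rho\ge4/3$ and $\tau\le1$. Substitution in (3.2) gives
$$
\mathcal L_{\rm PCAL}(\tau)\le\frac{\sigma^2\big(\sqrt{\rho-1}+\sqrt{K^2-1}\big)^2}{K^2\tau}.
$$
On the other hand, $\mathcal L_{\rm lab}(G'\tau)\ge\rho\sigma^2/(G'\tau)$. Comparing the two bounds proves the claim. ∎

### C.2 Proof of Proposition 5.2

Given any design, consider the label-only design with probability $\gamma/\rho$. Its cost is $\gamma\le c$, and its conditional loss is $\rho\sigma^2/\gamma\le\rho\ell$. This proves the first claim.

In the Pareto example, both conditional means of $Y$ given $V$ lie in $[1,2t]$, so $b\le4t^2$. Every PCAL design has $\pi\le\tau/\rho$. Hence
$$
\mathcal L_{\rm PCAL}(\tau)\ge\frac{\rho(\sigma^2-4t^2)}\tau .
$$

For the sequential design, take $\gamma=\tau/(1+2(\rho-1)t^{-2})$. Set $\pi_k=\gamma$ for the answer $\{Y>t\}$ and $\pi_k=\gamma t^{-2}$ for the other answer. Since $\mathbb P(Y>t)\le t^{-2}$, the cost is at most $\tau$. The variance of $Y$ given $Y\le t$ is at most $t^2$, so
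$$
\mathcal L_{\rm seq}(\tau)\le\frac{\big(1+2(\rho-1)t^{-2}\big)(\sigma^2+t^4)}\tau .
$$

As $a\downarrow2$, we have $\sigma^2\to\infty$. The lower limit of the ratio is therefore at least $\rho/(1+2(\rho-1)t^{-2})$. Letting $t\to\infty$ and using the first claim completes the proof. ∎
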